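\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\Nk}{\mathcal{N}_k}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Finding Reachable Routes Faster:\\ Upper and Lower Bounds for the\\ $k$-Step-Central Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-step-central shortest path problem asks for a shortest path that has as many other nodes as possible within distance $k$. Phosavanh and Matsypura solve it in $O(mn^{2k+4})$ time on an unweighted undirected graph with $n$ nodes and diameter $m$. We lower this to $O(n^{2k+1.997})$ for every fixed $k$, and show that the exponent cannot fall below $2k+1$ under the Strong Exponential Time Hypothesis (SETH). We then give two pruning rules that remove $k$ from the exponent of $n$ on structurally sparse networks. The first solves the problem on planar graphs in $O(k\,81^k n^3)$ time, and the Exponential Time Hypothesis rules out time $2^{o(k)}n^{O(1)}$ there. The second solves it in $O(n^{2+\eps})$ time on every nowhere dense class, for all fixed $k$ and $\eps>0$. Under SETH, the exponent $2$ is needed already for $k=1$ and bounded degree. On every subgraph-closed class that is not nowhere dense, the problem is W[2]-hard with parameter $k$. All our algorithms also decide whether some shortest path is within distance $k$ of every node.
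\end{abstract}

\section{Introduction}

\subsection{Motivation}

A transit line should be direct, and many people should be able to walk to it. \citet{PM26} model these two aims by the $k$-step-central shortest path problem: among all shortest paths of a network, choose one with the most other nodes at most $k$ hops away. Their main theorem solves the problem in $O(mn^{2k+4})$ time on an unweighted graph with $n$ nodes and diameter $m$.

Their experiments on street networks use values of $k$ up to $9$, for which the exponent in this guarantee is $22$. The cause is the pruning rule, which compares two partial routes only if their last $2k$ nodes coincide. This raises two questions. How small can the exponent be on arbitrary graphs? Does it have to grow with $k$ on networks that, like street maps, are planar or otherwise sparse? We answer the first to within less than one, assuming SETH, and show that the answer to the second is no for every nowhere dense class.

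\subsection{Related literature and problem complexity}

To our knowledge, the bound of \citet{PM26} is the best stated for general $k$. For $k=1$, \citet{PM25} give an $O(n^2|E|\Delta)$ algorithm, where $E$ is the edge set and $\Delta$ is the maximum degree.

More is known about the special case that asks whether a shortest path can be within distance $k$ of \emph{all} nodes. \citet{DL17} introduced it as the minimum eccentricity shortest path problem. They solve it in $O(n^{2k+2}|E|)$ time by dynamic programming over subpaths with $2k+1$ nodes. They also prove it W[2]-hard with parameter $k$, and NP-hard on planar graphs when $k$ is part of the input. \citet{KS23} show that it is fixed-parameter tractable in $k$ and the treewidth together. \citet{BJKSV23} and \citet{BJKS26} study further structural parameters, and \citet{CDIMS26} give an $O(n^4)$ algorithm for $K_{2,3}$-minor-free graphs. We know of no earlier algorithm for planar graphs whose exponent is independent of $k$, even in this special case.

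On nowhere dense classes, domination and partial domination by a \emph{bounded} number of nodes are fixed-parameter tractable \citep{DK09,DMR23}, as is every first-order property \citep{GKS17}. These results do not apply directly, because a route may have arbitrarily many nodes.

\subsection{Our contributions and structure of the paper}

Table~\ref{tab:results} lists the results. The first row improves the theorem of \citet{PM26} by a factor of more than $mn^2$ on all graphs. It also improves the bound of \citet{DL17} by a factor of more than $|E|$, for a more general problem. In the third and fourth rows, the exponent of $n$ no longer depends on $k$.

\begin{table}[!htb]
\centering\small
\begin{tabular}{lll}
\toprule
Setting & Running time & Lower bound\\
\midrule
All graphs, fixed $k$ & $O(n^{2k+1.997})$ & no $O(n^{2k+1-\eps})$ (SETH)\\
Given start node, fixed $k\ge2$ & $O(n^{2k+1+\eps})$ & no $O(n^{2k+1-\eps})$ (SETH)\\
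Planar graphs, any $k$ & $O(k\,81^kn^3)$ & no $2^{o(k)}n^{O(1)}$ (ETH)\\
Nowhere dense class, fixed $k$ & $O(n^{2+\eps})$ & no $O(n^{2-\eps})$ for $k=1$ and\\
 & & bounded degree (SETH)\\
Other subgraph-closed classes & & W[2]-hard in $k$\\
\bottomrule
\end{tabular}
\caption{Results for unweighted undirected graphs. All algorithms are deterministic, and $\eps>0$ is any constant.}
\label{tab:results}
\end{table}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:general} treats arbitrary graphs, Section~\ref{sec:planar} planar and $K_{3,h}$-minor-free graphs, and Section~\ref{sec:sparse} nowhere dense classes. These three sections are independent of each other. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:close} applies the algorithms to the closeness-central shortest path, and Section~\ref{sec:conclusion} states what remains open.

\section{Problem definition and notation}\label{sec:def}

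Let $G=(V,E)$ be a simple unweighted undirected graph with $n\ge2$ nodes, and let $k\ge1$. We assume that $G$ is connected, since components can be treated separately. We write $d$ for distance in $G$ and $B(x,r)=\{u: d(x,u)\le r\}$ for a ball, which is empty if $r<0$. For a path or node set $P$ with $|P|$ nodes, put
\[
\Nk[P]=\bigcup_{x\in P}B(x,k),\qquad C_k[P]=|\Nk[P]|,\qquad C_k(P)=C_k[P]-|P|.
\]
We say that $P$ \emph{covers} the nodes of $\Nk[P]$. With $\mathcal{SP}(G)$ denoting the set of all shortest paths of $G$, the problem is
\begin{equation}\label{eq:problem}
\max\{C_k(P): P\in\mathcal{SP}(G)\}.
\end{equation}
For each source $s$ that they process, our algorithms compute, for every $t$, the maximum of $C_k[P]$ over shortest $s$--$t$ paths. This suffices, since these paths all have $d(s,t)+1$ nodes. We always begin by tabulating all distances in $O(n|E|)$ time.

A \emph{continuation} of a shortest $s$--$v$ path $P$ is a possibly empty sequence $Q$ of nodes such that the concatenation $PQ$ is a shortest path. The continuations depend only on $s$ and $v$. The \emph{tail} $X(P)$ consists of the last $2k$ nodes of $P$, and the \emph{head} $Y(Q)$ of the first $2k$ nodes of $Q$. If there are fewer nodes, we take them all. The next lemma is the observation behind the pruning rule of \citet{PM26}.

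\begin{lemma}\label{lem:overlap}
If $Q$ is a continuation of $P$, then
\[
C_k[PQ]=C_k[P]+C_k[Q]-\bigl|\Nk[X(P)]\cap\Nk[Y(Q)]\bigr|.
\]
\end{lemma}
\begin{proof}
If $x\in P$ and $y\in Q$ cover a common node, then $d(x,y)\le2k$. As $PQ$ is a shortest path, $x\in X(P)$ and $y\in Y(Q)$. Hence $\Nk[P]\cap\Nk[Q]=\Nk[X(P)]\cap\Nk[Y(Q)]$.
\end{proof}

A family $\F$ of shortest $s$--$v$ paths is \emph{representative} if, for every shortest $s$--$v$ path $P$ and every continuation $Q$, some $P'\in\F$ has $C_k[P'Q]\ge C_k[PQ]$. Taking $Q$ empty shows that $\F$ then contains a best $s$--$v$ path. Keeping small representative families of partial paths is an idea of \citet{Mon85}.

\section{\texorpdfstring{Finding the $k$-step-central shortest path}{Finding the k-step-central shortest path}}\label{sec:general}

In this section $k$ is a constant. For a sequence $M$ of $2k-1$ nodes and nodes $a,b$, define the \emph{gain}
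\[
g(a,M,b)=\bigl|B(b,k)\setminus\Nk[aM]\bigr|.
\]
Call a path \emph{forward} for $s$ if $d(s,\cdot)$ increases by one along each of its edges. For a forward path $X$ with $2k$ nodes, let $f_s(X)$ be the maximum of $C_k[P]$ over shortest paths $P$ that start at $s$ and end with $X$. If $X$ starts at $s$, then $f_s(X)=C_k[X]$. Otherwise write $X=Mb$. Lemma~\ref{lem:overlap} gives
\begin{equation}\label{eq:rec}
f_s(Mb)=\max\{f_s(aM)+g(a,M,b): aM\text{ is forward for }s\}.
\end{equation}
The values $f_s$, together with the values of the shortest paths from $s$ that have fewer than $2k$ nodes, give the optimum for every end node $t$.

Recurrence~\eqref{eq:rec} is essentially the dynamic programme of \citet{DL17} and \citet{PM26}. We exploit the fact that the gains do not depend on $s$. They need to be computed only once, and for a fixed $M$ the recurrence is a $(\max,+)$ matrix product whose rows are indexed by the sources. The obstacle is that different sources reach $M$ after different numbers of steps, so advancing all sources in lockstep would lose a factor of the diameter. The next lemma avoids this loss.

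Call $\tau\in[2,3]$ \emph{admissible} if both the ordinary product and the $(\max,+)$ product of two $N\times N$ matrices with polynomially bounded integer entries can be computed in $O(N^\tau)$ time. \citet{AV26} proved that some $\tau<3$ is admissible. \citet[Theorem~1.3]{SY26} compute the $(\min,+)$ product of such matrices deterministically in $\tilde O(N^{2.9964})$ time, so $\tau=2.997$ is admissible.

\begin{lemma}\label{lem:batch}
If $\tau$ is admissible, all values $f_s(X)$ can be computed in $O(n^{2k-1+\tau})$ time.
\end{lemma}
\begin{proof}
The initial values take $O(n^{2k+1})$ time. For a fixed $M$,
\[
g(a,M,b)=\sum_{u\notin\Nk[M]}\mathbf 1[d(a,u)>k]\cdot\mathbf 1[d(u,b)\le k]
\]
is an ordinary matrix product. So all gains take $O(n^{2k-1+\tau})$ time.

Let $L_i(s)$ be the set of nodes at distance $i$ from $s$. For $i\ge2k$ with $L_i(s)\ne\emptyset$, \emph{stage} $(s,i)$ evaluates~\eqref{eq:rec} for all forward paths $Mb$ with $b\in L_i(s)$. It needs only the preceding stage of the same source, or the initial values. Define its \emph{size} as
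\[
n_{s,i}=|L_{i-2k}(s)|+\dots+|L_i(s)|,
\]
and its \emph{scale} as the power of two $\theta$ with $\theta\le n_{s,i}<2\theta$. For each source, the sizes sum to at most $(2k+1)n$. Assign to the stages of $s$, in order, consecutive disjoint intervals of $\{1,\dots,(2k+1)n\}$, giving $n_{s,i}$ integers to stage $(s,i)$. Each interval contains a multiple of the scale of its stage. Choose one as the \emph{time} of the stage.

A \emph{round} consists of all stages with the same time and scale. We execute the rounds in order of time, which respects the order of the stages of every source. There are at most $(2k+1)n/\theta$ rounds of scale $\theta$, and a round contains at most one stage per source.

Consider a round of scale $\theta$. A path $M$ used by stage $(s,i)$ has one node in each of $L_{i-2k+1}(s),\dots,L_{i-1}(s)$. So we can list the at most $n(2\theta)^{2k-1}$ pairs $(s,M)$ of the round, and group them in an array indexed by $M$. All neighbours of nodes of $M$ lie in $L_{i-2k}(s)\cup\dots\cup L_i(s)$, so each node of $M$ has degree less than $2\theta$. Hence the round involves at most $n(2\theta)^{2k-2}$ distinct paths $M$.

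For each such $M$, form a matrix whose rows are the sources that use $M$ in this round and whose columns are the neighbours $a$ of the first node of $M$. Its entry is $f_s(aM)$ if $aM$ is forward for $s$, and $-n$ otherwise. Take its $(\max,+)$ product with the matrix of gains $g(a,M,b)$, where $b$ ranges over the neighbours of the last node of $M$. As gains lie in $[0,n]$, this evaluates~\eqref{eq:rec}. Split the rows into blocks of at most $2\theta$. By the two counts above, the round needs at most $2n(2\theta)^{2k-2}$ square products of order $2\theta$. These dominate the cost of listing the pairs and forming the matrices.

All rounds of scale $\theta$ therefore need $O(n^2\theta^{2k-3})$ products. For $\theta<\sqrt n$ we multiply naively, at a total cost of $O(n^{k+2})$. For $\theta\ge\sqrt n$ the entries are polynomial in $\theta$, and the cost is $O(n^2\theta^{2k-3+\tau})$. Since $2k-3+\tau\ge1$, the sum over the powers of two $\theta\le n$ is $O(n^{2k-1+\tau})$.
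\end{proof}

\begin{theorem}\label{thm:general}
Fix $k\ge1$. On an unweighted graph, Problem~\eqref{eq:problem} can be solved
\begin{enumerate}
\item[(a)] in $O(n|E|^k\Delta)$ time, which is $O(n^{2k+2})$, without fast matrix products;
\item[(b)] in $O(n^{2k-1+\tau})$ time for every admissible $\tau$, and so in $O(n^{2k+1.997})$ time;
\item[(c)] in $O(n^{2k+1+\eps})$ time for every $\eps>0$, if $k\ge2$ and the start node is prescribed.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A path with $2k+1$ nodes is determined by $k$ oriented edges and a neighbour of the end of the last one. So there are $O(|E|^k\Delta)$ shortest paths with at most $2k+1$ nodes. List them and compute their values and gains in $O(n)$ time each. Link each listed path with $2k+1$ nodes to its two subpaths with $2k$ nodes. For each source $s$, select the forward paths, bucket them by the distance of their last node from $s$, and evaluate~\eqref{eq:rec} in constant time per path.

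(b) Apply Lemma~\ref{lem:batch}, and evaluate the shortest paths with fewer than $2k$ nodes directly. Once a best source is known, evaluating~\eqref{eq:rec} again for this source recovers a best path in $O(n^{2k+1})$ time.

(c) For one source, everything except the gains takes $O(n^{2k+1})$ time. We compute the gains by the splitting method that \citet{EG04} used for dominating sets. Write $aM=M_1M_2$ with $k$ nodes in each part. Then
\[
g(a,M,b)=\sum_{u\in B(b,k)}\mathbf 1\bigl[u\notin\Nk[M_1]\bigr]\cdot\mathbf 1\bigl[u\notin\Nk[M_2]\bigr].
\]
For each $b$, this is the product of an $n^k\times n$ and an $n\times n^k$ matrix. \citet{Uzn26} shows that an $N\times N^{1/2}$ and an $N^{1/2}\times N$ matrix can be multiplied with $O(N^{2+\delta})$ operations for every $\delta>0$. For $k\ge2$, each of the $n$ products thus takes $O(n^{2k+\eps})$ time.
\end{proof}

For $k=1$, part~(a) improves the bound of \citet{PM25} by a factor of $n$.

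\section{The case of planar graphs}\label{sec:planar}

In this section $k$ is part of the input and all hidden constants are absolute. We give a pruning rule that is valid in every graph and can compare paths with different tails.

Fix a source $s$. Write $u\preceq u'$ if $d(s,u)+d(u,u')=d(s,u')$. This is a partial order on $V$. Let $vw$ be an edge with $d(s,w)=d(s,v)+1$. Let $I=\{u:u\preceq v\}$, which is the union of all shortest $s$--$v$ paths, and let $K$ be the component of $G-I$ that contains $w$. The \emph{gate} of the edge is
\[
\Gamma(v,w)=\{z\in I: z\text{ has a neighbour in }K\text{ and }d(z,v)\le2k\}.
\]
The \emph{signature} of a shortest $s$--$v$ path $P$ is the vector $(d(z,P))_{z\in\Gamma(v,w)}$.

\begin{lemma}\label{lem:signature}
Let $P$ and $P'$ be shortest $s$--$v$ paths with the same signature, and let $Q$ be a continuation that starts with $w$. Then $C_k[P'Q]-C_k[PQ]=C_k[P']-C_k[P]$.
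\end{lemma}
\begin{proof}
It is enough to show that $\Nk[P]\cap\Nk[Q]=\Nk[P']\cap\Nk[Q]$. The nodes of $Q$ are farther from $s$ than $v$ is. Hence $Q$ avoids $I$ and lies in $K$, and
\begin{equation}\label{eq:shield}
d(z,v)=d(s,v)-d(s,z)\le d(s,y)-d(s,z)\le d(z,y)\qquad(z\in I,\ y\in Q).
\end{equation}

Let $u\in\Nk[P]\cap\Nk[Q]$. By symmetry, we need only show that $P'$ covers $u$. This is clear if $d(u,v)\le k$, so assume otherwise. Choose $y\in Q$ with $d(u,y)\le k$. If a shortest $u$--$y$ path met $I$, then~\eqref{eq:shield} would give $d(u,v)\le k$. Hence $u\in K$.

Follow a shortest path from $u$ to $P$, and let $z$ be its first node in $I$. Then $z$ has a neighbour in $K$, and $d(z,v)\le d(z,y)\le d(z,u)+d(u,y)\le2k$. So $z\in\Gamma(v,w)$, and
\[
d(u,P')\le d(u,z)+d(z,P')=d(u,z)+d(z,P)=d(u,P)\le k.\qedhere
\]
\end{proof}

We next bound the number of signatures. \citet{CDIMS26} build minors from the two ends of the set $I$ in a similar way in their analysis of $K_{2,3}$-minor-free graphs.

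\begin{lemma}\label{lem:few}
If $G$ has no $K_{3,h}$ minor, where $h\ge2$, then $|\Gamma(v,w)|\le2k(h-1)+1$ and there are at most $9^{(h-1)k}$ distinct signatures.
\end{lemma}
\begin{proof}
Suppose that $z_1,\dots,z_h\in\Gamma(v,w)$ are pairwise incomparable under $\preceq$. None of them is $s$ or $v$. Put
\[
I^-=\{u\in I:u\prec z_i\text{ for some }i\},\qquad I^+=\{u\in I:z_i\prec u\text{ for some }i\}.
\]
By incomparability, these sets are disjoint and contain no $z_i$. A shortest path from $s$ to a node of $I^-$ stays in $I^-$, and a shortest path from a node of $I^+$ to $v$ stays in $I^+$. So both sets are connected. Each $z_i$ has a neighbour in each of $I^-$, $I^+$ and $K$. Contracting these three sets gives a $K_{3,h}$ minor, a contradiction.

By Dilworth's theorem, $\Gamma(v,w)$ is a union of at most $h-1$ chains. Each chain lies on a shortest $s$--$v$ path, and hence among the last $2k+1$ nodes of that path. This bounds the size of the gate. For any shortest $s$--$v$ path $P$, the function $d(\cdot,P)$ is $0$ at $v$ and changes by $-1$, $0$ or $1$ along each edge. So it has at most $3^{2k}$ possible restrictions to each chain.
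\end{proof}

\begin{algorithm}[!htb]
\caption{Pruning by signatures, for a source $s$}\label{alg:gate}
\begin{algorithmic}[1]
\State $\F(s)\gets\{\langle s\rangle\}$, and $\F(v)\gets\emptyset$ for $v\ne s$
\For{$v\in V$ in order of distance from $s$}
 \For{each neighbour $w$ of $v$ with $d(s,w)=d(s,v)+1$}
  \State compute $\Gamma(v,w)$ and group the paths of $\F(v)$ by signature
  \For{each group}
   \State choose $P$ in the group with the largest $C_k[P]$, and add $Pw$ to $\F(w)$
   \State compute and store $d(\cdot,Pw)$ and $C_k[Pw]$ by breadth-first search
  \EndFor
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:planar}
On an unweighted graph with no $K_{3,h}$ minor, where $h\ge2$, Problem~\eqref{eq:problem} can be solved in $O(hk\,9^{(h-1)k}\,n|E|^2)$ time. In particular, it can be solved in $O(k\,81^kn^3)$ time on planar graphs.
\end{theorem}
\begin{proof}
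Run Algorithm~\ref{alg:gate} for every source. We show by induction on $d(s,w)$ that the final family $\F(w)$ is representative. This is clear for $w=s$. Let $Pw$ be a shortest $s$--$w$ path, where $P$ ends at $v$, and let $Q$ be a continuation of $Pw$. By induction, some $P_1\in\F(v)$ has $C_k[P_1wQ]\ge C_k[PwQ]$. Let $P_2$ be the path chosen from the group of $P_1$. Then $P_2w\in\F(w)$, and $C_k[P_2wQ]\ge C_k[P_1wQ]$ by Lemma~\ref{lem:signature}.

Put $\beta=9^{(h-1)k}$. By Lemma~\ref{lem:few}, each edge adds at most $\beta$ paths, so $|\F(v)|\le\beta\deg(v)$. For one source and one edge $vw$, finding the gate takes $O(|E|)$ time. Reading and radix sorting the signatures takes $O(hk\beta\deg(v))$ time, and the searches take $O(\beta|E|)$ time. Summing over sources and edges gives the first bound. Planar graphs have no $K_{3,3}$ minor and have $O(n)$ edges.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:gate} needs neither $h$ nor an embedding. A graph of Euler genus $\gamma$ has no $K_{3,2\gamma+3}$ minor, so the algorithm runs in $2^{O(k)}n^3$ time on every fixed surface.
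\end{remark}

\section{The case of nowhere dense graphs}\label{sec:sparse}

The \emph{$\lambda$-subdivision} of a graph replaces every edge by a path of length $\lambda$. A class $\mathcal C$ is \emph{nowhere dense} if, for every $\lambda\ge1$, the $\lambda$-subdivision of some complete graph is a subgraph of no member of $\mathcal C$ \citep{NO11}. Examples are the classes of bounded degree and the classes that exclude a fixed minor or topological minor.

Fix such a class and fix $k$. Constants in this section may depend on both. Given a linear order of $V$, let $W(x)$ be the set of nodes $z$ such that $z$ is the smallest node on some $x$--$z$ path of length at most $4k$. Note that $x\in W(x)$. We use two published results. Distances in $G-S$ are infinite whenever an end lies in $S$.

\begin{fact}[\citealp{GKS17}]\label{fact:order}
For every $\delta>0$, given $G\in\mathcal C$, one can compute in $O(n^{1+\delta})$ time an order with $\max_x|W(x)|=O(n^\delta)$.
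\end{fact}

\begin{fact}[\citealp{KRS17}]\label{fact:wide}
There are an integer $\sigma_0\ge1$ and a polynomial $p$ with the following property. If $G\in\mathcal C$ and $A\subseteq V$ has at least $p(a)$ nodes, then there are a set $S$ of at most $\sigma_0$ nodes and $a$ nodes of $A\setminus S$ whose pairwise distances in $G-S$ exceed $8k$.
\end{fact}

Fix an order as in Fact~\ref{fact:order}, with $\delta$ to be chosen later. Put
\[
c=\max\{2,\lceil\log_2n\rceil,\max_x|W(x)|\},\qquad \sigma=2k\sigma_0,\qquad \mu=(4k^2+1)(k+2)^\sigma+1.
\]
The exponents in the bounds $c^{O(1)}$ below do not depend on $\delta$. The smaller end of an edge lies in the set $W$ of the larger end, so $|E|\le cn$. All sets $W(x)$ can be found in $O(cn^2)$ time, by searching from each node $z$ among the nodes not smaller than $z$.

\subsection{The pruning rule}

Write the tail of a path $P$ from $s$ as $x_1(P),\dots,x_{2k}(P)$, repeating $s$ if $P$ is too short. A \emph{flower} is a family of $\mu$ shortest $s$--$v$ paths together with a \emph{core} $S$ of at most $\sigma$ nodes, such that:
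\begin{enumerate}
\item[(F1)] for each $z\in S$, the value $\min\{d(z,X(P)),k+1\}$ is the same for all members $P$;
\item[(F2)] for each $j$ and all distinct members $P,P'$, the distance from $x=x_j(P)$ to $x_j(P')$ in $G-(S\cap W(x))$ exceeds $4k$.
\end{enumerate}
Condition (F2) implies the same distance bound in $G-S$. The stronger form will let us test it by table lookup. Discarding one of many scattered objects with equal distances to a small set is a technique of \citet{DK09}. Here the objects are partial routes, and their worth depends on a continuation that is not yet known.

For a flower and a function $\rho\colon S\to\{-1,0,\dots,k\}$, define
\[
Z_\rho=\bigcup_{z\in S}B(z,\rho(z)),\qquad \varphi_\rho(P)=C_k[P]-\bigl|\Nk[X(P)]\cap Z_\rho\bigr|.
\]
For every $\rho$, \emph{mark} the $4k^2+1$ members with the largest values of $\varphi_\rho$, breaking ties arbitrarily. By the choice of $\mu$, some member stays unmarked.

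\begin{lemma}\label{lem:safe}
If $P^\circ$ is an unmarked member of a flower and $Q$ is a continuation, then some marked member $P'$ has $C_k[P'Q]\ge C_k[P^\circ Q]$.
\end{lemma}
\begin{proof}
Put $Y=Y(Q)$ and $\rho(z)=\max\{-1,k-d(z,Y)\}$, where $d(z,\emptyset)=\infty$. Then $Z_\rho\subseteq\Nk[Y]$. For a member $P$, put
\[
Z=\bigcup_{z\in S}B\bigl(z,k-d(z,X(P))\bigr).
\]
Then $Z\subseteq\Nk[X(P)]$, and by (F1) the set $Z$ is the same for all members. Therefore
\begin{equation}\label{eq:incl}
\Nk[X(P)]\cap\Nk[Y]\ \supseteq\ (Z\cap\Nk[Y])\cup(\Nk[X(P)]\cap Z_\rho).
\end{equation}
The two sets on the right intersect in $Z\cap Z_\rho$. By Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:score}
C_k[PQ]\le\varphi_\rho(P)+\kappa,\qquad\text{where }\kappa=C_k[Q]-|Z\cap\Nk[Y]|+|Z\cap Z_\rho|
\end{equation}
does not depend on $P$.

Call $P$ \emph{spoiled} if $d_{G-S}(x_j(P),y)\le2k$ for some $j$ and some $y\in Y$. By (F2), each pair $(j,y)$ spoils at most one member. So at most $4k^2$ members are spoiled.

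Suppose that $P$ is not spoiled, and let $u$ be covered by both $x\in X(P)$ and $y\in Y$. A shortest $x$--$u$ path and a shortest $u$--$y$ path form a walk of length at most $2k$, which must meet $S$. If the first path meets $S$, then $u\in Z$. If the second does, then $u\in Z_\rho$. So equality holds in~\eqref{eq:incl} and~\eqref{eq:score}.

Among the $4k^2+1$ members marked for $\rho$, some $P'$ is not spoiled. Then
\[
C_k[P'Q]=\varphi_\rho(P')+\kappa\ge\varphi_\rho(P^\circ)+\kappa\ge C_k[P^\circ Q].\qedhere
\]
\end{proof}

The next lemma applies Fact~\ref{fact:wide} to one position of the tail at a time. Versions of Fact~\ref{fact:wide} for tuples appear in \citet{PST18}. We also need to relate the core to the order.

\begin{lemma}\label{lem:flower}
There is a number $R=c^{O(1)}$ such that every family of at least $R$ shortest $s$--$v$ paths contains a flower. Its core can be chosen inside the union of the sets $W(x_j(P))$ over all $j$ and all members $P$ of the flower.
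\end{lemma}
\begin{proof}
Fix $j$ and $a\ge1$. We claim that any family of at least $a\,p(a+\sigma_0c)$ paths has a subfamily of $a$ paths that satisfies (F2) at position $j$ for some set $S_j$ of at most $\sigma_0$ nodes.

If $a$ of the paths have the same node $x$ at position $j$, take $S_j=\{x\}$. Otherwise there are at least $p(a+\sigma_0c)$ distinct nodes at position $j$. Fact~\ref{fact:wide} gives a set $S_j$ and a set $A'$ of $a+\sigma_0c$ of these nodes, outside $S_j$ and pairwise more than $8k$ apart in $G-S_j$.

Call $x\in A'$ \emph{bad} for $z\in S_j$ if $z\notin W(x)$ and there is an $x$--$z$ path of length at most $4k$ that meets $S_j$ only in $z$. The smallest node on this path is not $z$, and it belongs to $W(z)$. The paths for distinct nodes $x$ share only $z$, because otherwise those nodes would be within distance $8k$ in $G-S_j$. So at most $c$ nodes are bad for each $z$, and at least $a$ nodes of $A'$ are bad for none. Let $x,x'$ be two of them. Any $x$--$x'$ path of length at most $4k$ meets $S_j$, and its first node in $S_j$ lies in $W(x)$. Keeping one path for each of $a$ such nodes proves the claim.

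Condition (F2) survives passing to a subfamily and enlarging $S$. Apply the claim for $j=1,\dots,2k$ in turn, and put $S=\bigcup_jS_j$. If $R$ is the $2k$-fold iterate of $a\mapsto a\,p(a+\sigma_0c)$ at $\mu(k+2)^\sigma$, we finish with $\mu(k+2)^\sigma$ paths. By the pigeonhole principle, $\mu$ of them satisfy (F1). Finally, nodes of $S$ that lie in none of their sets $W(x_j(P))$ can be removed without affecting (F1) or (F2).
\end{proof}

\subsection{Counting covered nodes}

The rule needs the sizes of unions of a few balls, and a graph search for each would be too slow. Counting on nowhere dense classes has been studied in much greater generality \citep{DMR23,BS26}. We give a direct proof of what we use.

\begin{lemma}\label{lem:count}
Any $T$ queries, each asking for the size of a union of at most $2k+\sigma$ balls of radius at most $k$, can be answered online in $(n^2+T)\,c^{O(1)}$ total time.
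\end{lemma}
\begin{proof}
We first recall why the balls of radius at most $k$ have bounded VC-dimension. Let $A$ have $p(2(k+2)^{\sigma_0}+1)$ nodes. By Fact~\ref{fact:wide} and the pigeonhole principle, there are a set $S$ and three nodes of $A$ that are pairwise more than $8k$ apart in $G-S$ and agree on $\min\{d(\cdot,z),k+1\}$ for every $z\in S$. If a ball of radius at most $k$ contains two of the three, then a shortest path from its centre to one of these two meets $S$. The ball then contains all three, so $A$ is not shattered. By the Sauer--Shelah lemma, the balls have $c^{O(1)}$ distinct intersections with any set of at most $c$ nodes.

For a query $\bigcup_iB(y_i,r_i)$, put $\pi(z)=\max\{-1,\max_i(r_i-d(y_i,z))\}$. Say that $z$ \emph{serves} $u$ if $d(z,u)\le\pi(z)$, that is, if $d(y_i,z)+d(z,u)\le r_i$ for some $i$. In that case, every node on a shortest $y_i$--$z$ or $z$--$u$ path also serves $u$. A node lies in the union exactly when some node serves it. Call the smallest node that serves it its \emph{anchor}.

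It follows that every anchor lies in some $W(y_i)$. Moreover, suppose that $z$ serves $u$ and $z'$ is the anchor of $u$. Shortest paths from $z$ to $u$ and from $u$ to $z'$ form a walk of length at most $2k$ whose nodes all serve $u$. So $z'\in W(z)$. Hence $z$ is the anchor of $u$ if and only if $z$ serves $u$ and no other node of $W(z)$ does.

Thus the number of nodes with anchor $z$ depends only on $z$ and the restriction of $\pi$ to $W(z)$. The first time this pair occurs, we compute the number in $O(cn)$ time and store it in a search tree. A query is answered by adding these numbers over $z\in\bigcup_iW(y_i)$. Apart from the first-time computations, this takes $c^{O(1)}$ time.

The function $\pi$ is determined by the $k+1$ sets $\{\pi\ge r\}=\bigcup_iB(y_i,r_i-r)$ for $0\le r\le k$. Each is a union of boundedly many balls. So for each $z$ only $c^{O(1)}$ restrictions to $W(z)$ can occur, and all first-time computations take $n^2c^{O(1)}$ time.
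\end{proof}

\subsection{The algorithm}

\begin{algorithm}[!htb]
\caption{Pruning by flowers, for a source $s$}\label{alg:flower}
\begin{algorithmic}[1]
\State $\F(s)\gets\{\langle s\rangle\}$, and $\F(v)\gets\emptyset$ for $v\ne s$
\For{$v\ne s$ in order of distance from $s$}
 \For{each neighbour $u$ of $v$ with $d(s,u)=d(s,v)-1$, and each $P\in\F(u)$}
  \State add $Pv$ to $\F(v)$
  \While{$\F(v)$ contains a flower with a core as in Lemma~\ref{lem:flower}}
   \State delete an unmarked member of the flower from $\F(v)$
  \EndWhile
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sparse}
Let $\mathcal C$ be a nowhere dense class, and fix $k\ge1$ and $\eps>0$. On unweighted graphs from $\mathcal C$, Problem~\eqref{eq:problem} can be solved in $O(n^{2+\eps})$ time. The hidden constant depends on $\mathcal C$, $k$ and $\eps$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:flower} for every source. If the families of the predecessors $u$ of $v$ are representative, then so is the family of all paths added to $\F(v)$. Indeed, if $Q$ is a continuation of $Pv$, then $vQ$ is a continuation of $P$. By Lemma~\ref{lem:safe}, no deletion lowers the best value in $\F(v)$ for any continuation. By induction, every final family is representative.

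By Lemma~\ref{lem:flower}, no family ever has more than $R$ members. So there are $O(n|E|R)=n^2c^{O(1)}$ additions, deletions and searches for a flower in total. We store a path as its tail, its value $C_k[P]$ and a pointer to the path that it extends.

Before starting, run a breadth-first search from $x$ in $G-S'$ for every node $x$ and every $S'\subseteq W(x)\setminus\{x\}$ with $|S'|\le\sigma$. This takes $n^2c^{O(1)}$ time. With the resulting tables and the distance table, (F1) and (F2) can be tested in $c^{O(1)}$ time. To search for a flower, try all of the at most $R^\mu$ subfamilies with $\mu$ members and, for each, all of the at most $(2k\mu c+1)^\sigma$ cores. This takes $c^{O(1)}$ time.

By Lemma~\ref{lem:overlap}, $C_k[Pv]=C_k[P]+C_k[X(P)v]-C_k[X(P)]$, so an addition needs two queries to Lemma~\ref{lem:count}. A value $\varphi_\rho(P)$ needs three, namely the sizes of $\Nk[X(P)]$, of $Z_\rho$ and of their union. So marking a flower needs a constant number of queries.

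The total time is $n^2c^{O(1)}$, where the exponent of $c$ depends only on $\mathcal C$ and $k$. As $c=O(n^\delta)$, a small enough $\delta$ gives the theorem.
\end{proof}

\begin{remark}
If the constants in Facts~\ref{fact:order} and~\ref{fact:wide} are computable for the class, this is a single algorithm that takes $k$ as input and runs in $f(k,\eps)\,n^{2+\eps}$ time.
\end{remark}

\section{Lower bounds}\label{sec:lower}

The Exponential Time Hypothesis (ETH) states that 3-SAT with $N$ variables needs time $2^{\Omega(N)}$. SETH states that for every $\eps>0$ there is an $r$ such that $r$-SAT cannot be solved in $O(2^{(1-\eps)N})$ time. Three of our four reductions pass through the following problem.

\medskip
\noindent\textbf{Layered Cover}\\
INSTANCE: A set $U$ and nonempty lists $A_1,\dots,A_q$ of subsets of $U$.\\
QUESTION: Can one set be chosen from each list so that the chosen sets cover $U$?
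\medskip

We assume that every element lies in some listed set. The \emph{span} of an instance is the largest $j-i$ such that a set of $A_i$ meets a set of $A_j$.

For $L\ge1$, build a graph $H_L$ as follows. It has layers $A_0=\{s\},A_1,\dots,A_q,A_{q+1}=\{t\}$, with one node for each listed set, and consecutive layers are completely joined. It also has a node for each element of $U$, joined to each set that contains it by a separate path of length $L$, called a \emph{leg}. A \emph{selection} is an $s$--$t$ path that consists of one node from each layer. The design follows the hardness proofs of \citet{DL17} and \citet{PM26}. Sharp bounds come from keeping the legs as short as the span allows.

\begin{lemma}\label{lem:legs}
Suppose that the span is at most $2L$.
\begin{enumerate}
\item[(a)] Every selection is a shortest $s$--$t$ path of $H_L$. Any other shortest $s$--$t$ path passes from some $A_i$ to $A_{i+2L}$ along two legs. If the span is less than $2L$, there are no others.
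\item[(b)] A selection is at distance $L+1$ from the elements that lie in none of its sets, and within distance $L$ of all other nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
An $s$--$t$ path can leave the layers only along two legs of one element. This uses $2L$ edges and advances by at most the span, which proves~(a). For~(b), every node of a layer lies on the selection or is adjacent to it. An inner node of a leg is within distance $L-1$ of a layer. The only layer nodes within distance $L$ of an element are the sets that contain it.
\end{proof}

\begin{lemma}\label{lem:ends}
Let $s,t$ be distinct nodes of a connected graph $H$, and put $\nu=d(s,t)+1$. Obtain $G$, with $n$ nodes, by attaching $\nu+1$ pendant paths of length $k$ to each of $s$ and $t$. A shortest path $P$ of $G$ has $C_k(P)\ge n-\nu$ if and only if it is a shortest $s$--$t$ path that covers all of $H$.
\end{lemma}
\begin{proof}
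A shortest $s$--$t$ path that covers $H$ also covers the pendant paths, so its value is $n-\nu$. Conversely, let $C_k(P)\ge n-\nu$. If $P$ avoided $s$, it would meet at most one pendant path at $s$. The tips of $\nu$ others would be uncovered, giving $C_k(P)<n-\nu$. So $P$ contains $s$, and likewise $t$. Then $|P|\ge\nu$, and $C_k[P]-|P|\ge n-\nu$ forces $|P|=\nu$ and $C_k[P]=n$.
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold for Problem~\eqref{eq:problem} on unweighted graphs and every $\eps>0$.
\begin{enumerate}
\item[(a)] Under SETH, for every fixed $k\ge1$ there is no $O(n^{2k+1-\eps})$ algorithm, whether or not the start node is prescribed.
\item[(b)] Under ETH, there is no $2^{o(k)}n^{O(1)}$ algorithm on planar graphs.
\item[(c)] On every subgraph-closed class that is not nowhere dense, the problem is W[2]-hard with parameter $k$.
\item[(d)] Under SETH, there is no $O(n^{2-\eps})$ algorithm for $k=1$ on graphs of bounded degree.
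\end{enumerate}
\end{theorem}
\begin{proof}
(a) We use the variable splitting of \citet{PW10}. Divide the $N$ variables of an $r$-CNF formula evenly into $q=2k+1$ groups. Let $U$ consist of the clauses and one more element $e^*$. For each assignment to group $i$, list in $A_i$ the set of clauses that it satisfies. Add $e^*$ to all sets of $A_{k+1}$. A cover exists if and only if the formula is satisfiable.

The span is at most $2k$, so Lemma~\ref{lem:legs} applies to $H_k$. A shortest $s$--$t$ path that is not a selection goes from $A_1$ to $A_{2k+1}$ along two legs of a clause. It avoids $A_{k+1}$ and the legs of $e^*$, so it does not cover $e^*$. Hence some shortest $s$--$t$ path covers $H_k$ if and only if the formula is satisfiable. Lemma~\ref{lem:ends} turns this into an instance of Problem~\eqref{eq:problem}, and prescribing $s$ does not affect whether the threshold is reached. The graph has $n\le2^{N/(2k+1)}N^{O(1)}$ nodes and is built in $n^2N^{O(1)}$ time. An $O(n^{2k+1-\eps})$ algorithm would therefore refute SETH.

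\smallskip
(b) \citet{BBKMZ20} prove that under ETH the following problem has no $2^{o(N)}$ algorithm. The input is a CNF formula with at most three literals per clause and at most three occurrences per variable, together with a crossing-free drawing of its incidence graph in the $N\times N$ grid. Nodes are drawn as grid points and edges as grid paths. The question is whether the formula is satisfiable.

Draw a simple curve that makes one run just above each row of the grid, in alternating directions, and turns outside the grid. Let each run dip in a narrow V to pass through every variable of its row. A run meets the drawing in at most $N$ points, each a variable or a crossing with a vertical piece of an edge.

We remove these crossings. Suppose that the edge for a literal $y_0$ of a clause is crossed $r\ge1$ times. Put new variables $y_1,\dots,y_r$ on the crossings, in order towards the clause. Put a clause $y_{i-1}\vee\overline{y}_i$ on the piece of the edge that precedes $y_i$, and replace $y_0$ by $y_r$ in the original clause. This preserves satisfiability. Now every variable lies on the curve and occurs at most three times, and no edge crosses the curve. The variables of a clause lie on at most two consecutive runs, and hence among $2N$ consecutive variables of the curve.

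Replace each variable by twelve consecutive layers along the curve. They are alternately a single node, which stands for the empty set, and a pair of nodes with one on each side of the curve. For every two consecutive pairs of the same variable, create one element that belongs to the two left nodes and one that belongs to the two right nodes. A selection covers all these elements exactly when it alternates sides within each variable. There are two ways to do so, which we call true and false. Call the nodes of the six pairs used by the first way positive, and the others negative.

On each side of the curve the signs alternate. At most three edges arrive at a variable from a given side. Reserve two consecutive pairs for each of them, in their order of arrival, and attach the edge to the node on that side whose sign matches its literal. Each clause becomes an element that belongs to the nodes to which its edges are attached. This instance of Layered Cover has a solution if and only if the formula is satisfiable.

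The layers form a chain of $4$-cycles along the curve. The legs that join consecutive pairs can be drawn next to the chain, which leaves every node of a pair accessible from its side. The legs of the clauses follow the given drawing. So $H_L$ is planar for every $L$. The span is less than $24N$. Take $k=L=12N$ and apply Lemmas~\ref{lem:legs} and~\ref{lem:ends}. The resulting graph is planar and has $N^{O(1)}$ nodes, which proves~(b).

\smallskip
(c) For some $\lambda\ge1$, such a class contains the $\lambda$-subdivision of every complete graph, and hence of every graph. We reduce from Set Cover with budget $q$, which is W[2]-hard. Let $A_1,\dots,A_q$ be copies of the given family, and put $L=q$ and $k=\lambda(L+1)$. Attach a leaf to each element node of $H_L$, and let $H$ be the $\lambda$-subdivision of the result.

By Lemma~\ref{lem:legs}(a), the shortest $s$--$t$ paths of $H$ are the subdivided selections. By Lemma~\ref{lem:legs}(b), every edge of $H_L$ has an end within distance $L$ of any selection, so the subdivided edge is covered in $H$. The subdivided leaf edge at an element is fully covered exactly when a chosen set contains that element. Now apply Lemma~\ref{lem:ends}. As $\lambda$ divides $k$, the resulting graph is still a $\lambda$-subdivision, and so it belongs to the class.

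\smallskip
(d) \citet{DE16} prove that under SETH the diameter of an unweighted undirected graph of constant maximum degree cannot be computed in $O(n^{2-\eps})$ time. Take a connected graph with diameter $m$ and degrees at most a constant $\Delta\ge3$. Subdivide each edge once, and attach leaves until every original node has degree $\Delta$. The size grows by a constant factor.

A shortest path $P$ of the new graph contains at most $m+1$ original nodes, and its other nodes have degree at most $2$. Counting the edges that leave $P$ gives
\[
C_1(P)\le\sum_{x\in P}\deg(x)-2(|P|-1)\le2+(\Delta-2)(m+1).
\]
A diametral path of the original graph has no chord, so no outside node has two neighbours on its subdivision. That subdivision therefore attains the bound, and the optimum determines $m$.
\end{proof}

\section{Connection to the closeness-central shortest path}\label{sec:close}

A \emph{closeness-central}, or minimum eccentricity, shortest path is a shortest path $P$ that minimises $\max_ud(u,P)$. This value is at most $k$ exactly when $C_k[P]=n$.

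\begin{corollary}
Within the time bounds and under the assumptions of Theorems~\ref{thm:general}, \ref{thm:planar} and~\ref{thm:sparse}, one can find a shortest path of eccentricity at most $k$ or report that none exists. In a planar graph whose optimal eccentricity is $r\ge1$, a closeness-central shortest path can be found in $O(r\,81^rn^3)$ time.
\end{corollary}
\begin{proof}
The algorithms maximise $C_k[P]$ for each pair of end nodes, so it suffices to compare the largest value with $n$. For the second statement, run Algorithm~\ref{alg:gate} from all sources for $k=1,2,\dots$ until this value is $n$. The time bounds grow geometrically, so the last one dominates their sum.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Assuming SETH, the best exponent for the $k$-step-central shortest path problem on arbitrary unweighted graphs lies between $2k+1$ and $2k+1.997$. It equals $2k+1$ when $k\ge2$ and the start node is prescribed. On nowhere dense classes the exponent drops to $2+\eps$ for every fixed $k$, and on planar graphs the dependence on $k$ is single-exponential.

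We have not closed the gap for arbitrary graphs with free end nodes. By Theorem~\ref{thm:general}(b), it would close if every $\tau>2$ were admissible. We also do not know whether planar graphs admit time $2^{O(k)}n^2$, or how far the base $81$ can be lowered. We report no experiments. Theorems~\ref{thm:general}(b), \ref{thm:general}(c) and~\ref{thm:sparse} involve very large constants. Algorithm~\ref{alg:gate} uses only graph searches and sorting, and is the natural candidate for tests on street networks.

\end{document}
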